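\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ge}{G_{\mathrm e}}
\newcommand{\Gd}{G_{\mathrm d}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Compression Bounds for Near-Isometric Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study autoencoders whose two stages change distances between full states by a factor of at most $e^\eta$, for arbitrary input dimension $d$ and hidden width $r$. Let $\cos\alpha$ be the least normalized root-mean-square distance from the data to $N$ parallel $r$-planes, and put $\theta=\eta\log(r/\log(eN))$. For $0\le\theta\le\pi/2-\alpha$, we show that the normalized reconstruction error is at least $\cos\theta\cos(\alpha+\theta)-o(1)$ as $\eta\to0$, uniformly in $d$, $r$, $N$, and data with bounded fourth moment. Autoencoders using one forward map for both stages attain this bound for every pair of angles and at every depth. The proof rests on a rigidity theorem: on an $r$-dimensional unit ball, a near-isometry is within $\sin\theta+o(1)$ of a linear map plus a map with $N$ values. Conversely, any $N$ parallel planes can be reconstructed with $e^{C/\eta}\log(eN)$ additional hidden coordinates. For $s$-sparse data and $r\ll d$, the optimal error first becomes negligible at width $e^{(\pi/2+o(1))/\eta}s\log(ed/s)$.
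\end{abstract}

\section{Introduction}

A dynamical system autoencoder \cite{he} works on a state with $d$ observed and $r$ hidden coordinates. It iterates a map, erases the observed coordinates, and iterates the map again to recover the input. Medina and Lam \cite{medina} asked what such a model can reconstruct when its map nearly preserves distances. For odd $r=d\ge3$ they found a parity obstruction and computed the resulting derivative error exactly. That obstruction disappears on bounded data, or after one hidden coordinate is added. Their bounds do not cover $r<d$, the case in which an autoencoder compresses.

This leaves a basic question: how well can a near-isometric map compress a given dataset? The two extremes are understood. An exact isometry is affine, so it does no better than principal component analysis (PCA) \cite{baldi}. If only upper Lipschitz bounds are imposed, Cohen, DeVore, Petrova, and Wojtaszczyk \cite{cohen} showed that the optimal error behaves like an entropy number, so that width $r$ is worth a codebook of about $r$ bits. The two answers can be far apart. For sparse vectors, the first requires width proportional to $d$ and the second only logarithmic in $d$.

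Related work uses bi-Lipschitz constraints to obtain injective or identifiable representations \cite{zhan,nelson}. The underlying geometry goes back to John \cite{john}, who showed that a near-isometry of a ball in fixed dimension is close to a rigid motion. Kalton \cite{kalton} proved that the distance is $O(\eta\log(en))$ in $\R^n$, and Matou\v skov\'a's products of planar spirals \cite{matouskova} show that the logarithm is needed. These estimates say nothing once $\eta\log n$ is large, and their constants are not sharp. Outer bi-Lipschitz extensions \cite{mahabadi} give nonlinear dimension reductions, but they embed into a larger space and need not be invertible maps of the state space.

The mechanism found here is that the nonlinear part of a near-isometry carries little information, even when it is large. Put
\[
 \theta=\eta\log\frac{r}{\log(eN)}.
\]
Theorem~\ref{structure} shows that, on the unit ball of any $r$-dimensional subspace, an $e^\eta$-bi-Lipschitz map is within $\sin\theta+o(1)$ of a linear map plus a map with $N$ values. The ambient dimension plays no role, and $\sin\theta$ cannot be improved. For globally defined maps, Kalton's logarithm corresponds to $N=1$ and $r=n$. The proof estimates the nonlinear part from one very noisy observation of the input, which can distinguish only $N$ possibilities.

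The natural benchmark is therefore PCA supplemented by a codebook of $N$ vectors. If its normalized error is $\cos\alpha$, Theorem~\ref{bound} shows that every near-isometric autoencoder has normalized error at least
\[
 \cos\theta\,\cos(\alpha+\theta)-o(1).
\]
This bounds the reconstruction loss itself. It needs no smoothness and no condition on the hidden value at the origin, and it allows different maps in the two stages. Theorem~\ref{attain} attains it for all angles with a single map iterated any prescribed number of times.

Theorem~\ref{converse} gives a converse for every dataset: a single near-isometric map can match the benchmark using $e^{C/\eta}\log(eN)$ additional hidden coordinates. At any fixed accuracy, width $r$ is thus worth $r$ principal components and a codebook of $re^{-\Theta(1/\eta)}$ bits. Finally, Theorem~\ref{sparse} determines the error curve for sparse data. The width $s\log(ed/s)$ of compressed sensing must be multiplied by $e^{(\pi/2+o(1))/\eta}$.

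\section{The nonlinear part of a near-isometry}

Norms of vectors are Euclidean, and $\|X\|_2=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Let $\cG_\eta$ consist of the bijections $G$ of $\R^n$, $n\ge2$, with
\[
 e^{-\eta}\|u-v\|\le\|G(u)-G(v)\|\le e^\eta\|u-v\|.
\]
A $C^1$ diffeomorphism belongs to $\cG_\eta$ exactly when its Jacobian singular values lie in $[e^{-\eta},e^\eta]$. We assume $0<\eta\le1$. The letters $C,c$ denote positive absolute constants that may change. The symbol $o(1)$ refers to $\eta\to0$ and is uniform in the maps, the dimensions, and $N$. For positive integers $r,N$ with $\log(eN)\le r$, set
\begin{equation}\label{theta}
 \theta=\eta\log\frac r{\log(eN)},\qquad
 \gamma=\sqrt{\frac{\log(eN)}{4r}}.
\end{equation}
Write $G_u(v)=G(u+v)-G(u)$ and $D_t(u,x)=G_u(tx)/t$. Estimates of the following kind are standard; compare \cite{john,kalton}.

\begin{lemma}\label{additive}
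For $G\in\cG_\eta$, $|a|,|b|\le1$, $t>0$, and $1/2\le\lambda\le1$,
\begin{align}
 |\langle G_u(v),G_u(w)\rangle-\langle v,w\rangle|
 &\le C\eta(\|v\|^2+\|w\|^2),\label{inner}\\
 \|G_u(av+bw)-aG_u(v)-bG_u(w)\|&\le C\eta(\|v\|+\|w\|),\label{sum}\\
 \|D_{\lambda t}(u,x)-D_t(u,x)\|&\le C\eta\|x\|.\label{scale}
\end{align}
If also $G(0)=0$, $\|x\|\le1$, and $t\le1$, then
\begin{equation}\label{zoom}
 \|D_t(u,x)-G(x)\|\le C\eta\bigl(1+\|u\|+\log(1/t)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Polarization gives \eqref{inner}. Suppose the vector $\Delta$ on the left of \eqref{sum} is nonzero, and put $\ell=\|v\|+\|w\|$. By surjectivity, $G_u(z)=\ell\Delta/\|\Delta\|$ for some $z$ with $\|z\|\le e\ell$. Three applications of \eqref{inner} give $\ell\|\Delta\|=\langle\Delta,G_u(z)\rangle\le C\eta\ell^2$. Taking $v=tx$ and $w=0$ in \eqref{sum} gives \eqref{scale}. Finally, \eqref{sum} at the origin gives $\|D_1(u,x)-G(x)\|\le C\eta(1+\|u\|)$, and iterating \eqref{scale} yields \eqref{zoom}.
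\end{proof}

We also need the exact rate at which a secant can turn. In the plane, this rate was found by Gutlyanski\u\i{} and Martio \cite{gutlyanskii}.

\begin{lemma}\label{turn}
If $G\in\cG_\eta$, $x\ne0$, and $0\le\eta\log(1/t)\le2$, then the angle between $D_t(u,x)$ and $D_1(u,x)$ is at most $2\eta\log(1/t)+C\eta^{1/3}$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small. Put $\ell=\lceil\eta^{-1/3}\rceil$. It suffices to bound the angle by $2\eta\ell+C\eta$ when $t=e^{-\ell}$. Indeed, a general $t$ is reached in at most $\log(1/t)/\ell\le2/(\eta\ell)$ such steps and one shorter step, which costs $C\eta\ell$ by \eqref{scale}.

Translate and rescale so that $u=0$, $G(0)=0$, and $\|x\|=1$. Put $e_1=G(x)/\|G(x)\|$, and let $e_2\perp e_1$ be any unit vector. By \eqref{inner}, $G^{-1}(e_2)$ is within $C\eta$ of a unit vector $w\perp x$. Identify the planes with bases $(x,w)$ and $(e_1,e_2)$ with $\mathbb C$, and let $A$ be the resulting isometry between them. By \eqref{sum}, $\|G(z)-Az\|\le C\eta$ on the unit disc. For $z,z'$ in that disc with $e^{-2\ell}\le|z-z'|\le1$, \eqref{zoom} now gives
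\begin{equation}\label{coarse}
 \|G(z)-G(z')-A(z-z')\|\le C\eta\ell|z-z'|.
\end{equation}
Let $v(z)\in\mathbb C$ be the projection of $G(z)-Az$ to the second plane. Expanding $\|G(z)-G(z')\|^2$ and using \eqref{coarse} yields
\begin{equation}\label{chord}
 \left|\Re\frac{v(z)-v(z')}{z-z'}\right|
 \le\eta+C\eta^2\ell^2\le\eta(1+C/\ell).
\end{equation}

Let $k(a)$ be the mean of $v(z)/z$ over $|z|=a$, where $e^{-\ell}\le a\le1$. Take $z'=\lambda z$ with $\lambda=e^{(-1\pm i)/\ell}$, and put $a'=|\lambda|a$. The mean of the quotient in \eqref{chord} is
\[
 \frac{k(a)+k(a')}2+\frac{k(a)-k(a')}2\cdot\frac{1+\lambda}{1-\lambda},
 \qquad\text{where}\quad
 \frac{1+\lambda}{1-\lambda}=\ell(1\pm i)+O(1/\ell).
\]
Subtracting the real parts for the two conjugate values of $\lambda$ gives
\[
 |\Im k(a)-\Im k(a')|\le2\eta(1+C/\ell)/\ell.
\]
Since $|k(1)|\le C\eta$, summing $\ell^2$ steps gives $|\Im k(t)|\le2\eta\ell+C\eta$.

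By \eqref{sum}, $v(te^{i\varphi})=v(t)\cos\varphi+v(it)\sin\varphi+O(\eta t)$. Hence
$2t\Im k(t)=\Im v(t)-\Re v(it)+O(\eta t)$.
Applying \eqref{inner} to $tx$ and $tw$, with \eqref{coarse} for the quadratic term, gives $\Im v(t)+\Re v(it)=O(\eta t)$. Consequently,
\[
 |\langle D_t(0,x),e_2\rangle|=|\Im v(t)|/t\le2\eta\ell+C\eta.
\]
The vector $e_2$ was arbitrary, and the angle is $O(\eta\ell)$ by \eqref{coarse}. It is therefore at most $2\eta\ell+C\eta$.
\end{proof}

Fix an $r$-dimensional subspace $Y\subset\R^n$ with closed unit ball $B$. Let $Z,Z'$ be independent centered Gaussian vectors in $Y$ with covariance $I/r$, so that $\|Z\|_2=1$. The next lemma uses the Gaussian shift familiar from the proof of the dual Sudakov inequality \cite[Ch.~3]{ledoux}.

\begin{lemma}\label{cover}
Let $\phi:B\to\R^n$ and $\varepsilon>0$. Suppose a measurable map $\Theta$ satisfies
\[
 \E\|\Theta(Z+\gamma x)-\phi(x)\|\le\varepsilon\qquad\text{for every }x\in B.
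\]
Then $\phi$ is uniformly within $20\varepsilon$ of a map with at most $N$ values.
\end{lemma}
\begin{proof}
Put $S_x=\{y:\|\Theta(y)-\phi(x)\|\le10\varepsilon\}$. Markov's inequality gives $\mathbb P(Z+\gamma x\in S_x)\ge0.9$. The density of $Z+\gamma x$ relative to $Z$ has second moment $e^{r\gamma^2\|x\|^2}\le(eN)^{1/4}$. By Cauchy--Schwarz,
\[
 \mathbb P(Z\in S_x)\ge0.81(eN)^{-1/4}>\frac1{N+1}.
\]
Values of $\phi$ more than $20\varepsilon$ apart give disjoint sets $S_x$. A maximal family of such values thus has at most $N$ members.
\end{proof}

\begin{theorem}\label{structure}
Let $G\in\cG_\eta$ with $G(0)=0$. There is a linear map $\Lambda:Y\to\R^n$ such that the following hold for every $N$ with $\log(eN)\le r$.

\emph{(a)} Some map $q$ with at most $N$ values satisfies
\[
 \|G(x)-\Lambda x-q(x)\|\le C(\eta+\theta)\qquad\text{for all }x\in B.
\]

\emph{(b)} If $\theta\le\pi/2$, some map $q$ with at most $N$ values satisfies
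\[
 \|G(x)-(\cos\theta)\Lambda x-q(x)\|\le\|x\|\sin\theta+o(1)\qquad\text{for all }x\in B.
\]
\end{theorem}
\begin{proof}
Expand $G|_Y$ in Hermite polynomials for the law of $Z$, and write
\[
 G(y)=\E G(Z)+\Lambda y+\Psi(y),
\]
where $\Psi$ contains the degrees at least two. The Ornstein--Uhlenbeck operator
\[
 U_\tau\psi(y)=\E\psi\bigl(\tau y+\sqrt{1-\tau^2}\,Z'\bigr)
\]
multiplies the component of degree $j$ by $\tau^j$. By \eqref{sum},
\[
 \Bigl\|G\Bigl(\frac{Z+Z'}{\sqrt2}\Bigr)-\frac{G(Z)+G(Z')}{\sqrt2}\Bigr\|_2\le C\eta.
\]
After conditioning on $Z$, the component of $G$ of degree $j\ge2$ appears here with the factor $2^{-j/2}-2^{-1/2}$, whose modulus exceeds $1/5$. Thus $\|\Psi(Z)\|_2\le C\eta$. The definitions also give
\begin{equation}\label{shift}
 U_\tau\Psi(y+\gamma x)-U_\tau\Psi(y)
 =\tau\gamma\bigl(U_\tau[D_{\tau\gamma}(\cdot,x)](y)-\Lambda x\bigr).
\end{equation}

For (a), take $\Theta=\gamma^{-2}U_\gamma\Psi$. Then $\|\Theta(Z)\|_2\le\|\Psi(Z)\|_2\le C\eta$. By \eqref{shift}, Jensen's inequality, and \eqref{zoom},
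\[
 \E\|\Theta(Z+\gamma x)-(G(x)-\Lambda x)\|
 \le C\eta+\E\|D_{\gamma^2}(Z,x)-G(x)\|\le C(\eta+\theta).
\]
Apply Lemma~\ref{cover} to $\phi=G-\Lambda$.

This argument uses secants of length $\gamma^2$. For (b) we need length close to $\gamma$, which we obtain by cancelling further degrees, as in Pisier's estimate of the $K$-convexity constant \cite{pisier}. Fix $m\ge2$ and distinct $\lambda_1,\ldots,\lambda_m\in[1/2,1]$. Solve the Vandermonde system
\[
 \sum_ka_k\lambda_k=1,\qquad \sum_ka_k\lambda_k^j=0\quad(2\le j\le m),
\]
and put
\[
 \tau=\eta\gamma^{1/m},\qquad t=\tau\gamma,\qquad
 \Theta=\frac1t\sum_ka_kU_{\lambda_k\tau}\Psi.
\]
Only degrees above $m$ remain, so $\|\Theta(Z)\|_2\le C_m\tau^{m+1}/t=C_m\eta^m$, where $C_m$ depends only on $m$. By \eqref{shift},
\[
 \Theta(Z+\gamma x)-\Theta(Z)
 =\sum_ka_k\lambda_kU_{\lambda_k\tau}[D_{\lambda_kt}(\cdot,x)](Z)-\Lambda x.
\]
By \eqref{scale}, replacing each $D_{\lambda_kt}$ by $D_t$ costs $C_m\eta$. Since $\|D_t\|\le e$, the vector $U_{\lambda_k\tau}[D_t(\cdot,x)](Z)$ is within $e\tau\le e\eta$ of its mean in $L^2$. Lemma~\ref{cover} therefore gives a map $q_0$ with at most $N$ values such that
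\begin{equation}\label{meansecant}
 \|\E D_t(Z,x)-\Lambda x-q_0(x)\|\le C_m\eta\qquad(x\in B).
\end{equation}

Our choice of $t$ gives
\[
 2\eta\log(1/t)=2\eta\log(1/\eta)+(1+1/m)(\theta+\eta\log4)
 \le\theta+\frac\pi{2m}+o(1).
\]
Unit vectors $v,w$ at angle at most $\theta$ satisfy $\|v-w\cos\theta\|\le\sin\theta$. At angle at most $\theta+\varepsilon$, the bound increases by at most $\varepsilon$. Both $D_1(u,x)$ and $D_t(u,x)$ have norm $\|x\|(1+O(\eta))$, so Lemma~\ref{turn} yields
\[
 \|D_1(u,x)-D_t(u,x)\cos\theta\|\le\|x\|\sin\theta+\frac\pi{2m}+o(1)
\]
for every $u$. Average over $u=Z$. By \eqref{zoom}, $\E D_1(Z,x)=G(x)+O(\eta)$. With \eqref{meansecant} and $q=q_0\cos\theta$, this proves (b) up to an additional error $\pi/(2m)+C_m\eta$. Let $m$ tend to infinity sufficiently slowly as $\eta\to0$.
\end{proof}

\section{The optimal reconstruction bound}

We use the notation of \cite{medina}. For $(x,y)\in\R^d\times\R^r=\R^n$, let $Ex=(x,0)$, $P(x,y)=(0,y)$, $Q(x,y)=x$, and $H(x,y)=y$. Two maps $\Ge,\Gd$ of $\R^n$ define
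\begin{equation}\label{model}
 h(x)=H\Ge Ex,\qquad f(x)=Q\Gd(0,h(x)).
\end{equation}
The \emph{same-map model of depth $K$} is the case $\Ge=\Gd=F^K$, where $F^K$ is the $K$-fold composition. For a random vector $X$ in any Euclidean space, put
\[
 \rho_{r,N}(X)=\inf\bigl\{\|\dist(X,L+\cC)\|_2:\ \dim L\le r,\ 1\le|\cC|\le N\bigr\},
\]
where $L$ is a linear subspace and $\cC$ is a finite set, the codebook. Thus $\rho_{r,1}$ is the PCA error and $\rho_{0,N}$ is the error of optimal quantization. The functional $\rho_{r,N}$ is translation invariant, positively homogeneous, and $1$-Lipschitz for $\|\cdot\|_2$. Orthogonal projection does not increase it.

\begin{theorem}\label{bound}
Fix $R\ge1$. Let $X\in\R^d$ satisfy $\|X\|_2=1$ and $\E\|X\|^4\le R$. For $\log(eN)\le r$, define $\theta$ by \eqref{theta} and $\alpha\in[0,\pi/2]$ by $\cos\alpha=\rho_{r,N}(X)$. If $\alpha+\theta\le\pi/2$, then all $\Ge,\Gd\in\cG_\eta$ satisfy
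\begin{equation}\label{sharp}
 \|f(X)-X\|_2\ge\cos\theta\,\cos(\alpha+\theta)-o(1).
\end{equation}
The error term depends only on $\eta$ and $R$.
\end{theorem}
\begin{proof}
Write $\rho=\rho_{r,N}$ and $Y=\{0\}\times\R^r$. Let $G\in\cG_\eta$ fix zero, and let $V\in Y$ be random with $\E\|V\|^4\le e^4R$. Apply Theorem~\ref{structure}(b) to $u\mapsto G(au)/a$. It gives $L$ and $\cC$ with
\[
 \dist(G(y),L+\cC)\le\|y\|\sin\theta+a\,o(1)\qquad(y\in Y,\ \|y\|\le a).
\]
For $\|y\|>a$, comparison with $y=0$ bounds this distance by $e\|y\|+a\,o(1)$. The event $\|V\|>a$ therefore adds at most $C\sqrt R/a$ in $L^2$. Letting $a\to\infty$ slowly, we obtain
\begin{equation}\label{image}
 \rho(G(V))\le\|V\|_2\sin\theta+o(1).
\end{equation}

Take $V=(0,h(X)-h(0))$ and $\sigma=\|V\|_2$. Then $\|V\|\le e^\eta\|X\|$. With $u=(0,h(0))$, we have $f(X)=f(0)+Q(\Gd)_u(V)$. Thus \eqref{image} gives
\begin{equation}\label{decoder}
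 \cos\alpha\le\|f(X)-X\|_2+\sigma\sin\theta+o(1).
\end{equation}

We next show that
\begin{equation}\label{encoder}
 \sigma\le\sin(\alpha+\theta)+o(1).
\end{equation}
Put $G=\Ge-\Ge(0)$ and $W=G^{-1}(V)$. Since $V=PGEX$, \eqref{inner} and \eqref{image} for $G^{-1}$ give
\[
 \E\langle EX,W\rangle=\sigma^2+O(\eta),\qquad
 \|W\|_2=\sigma+O(\eta),\qquad
 \rho(W)\le\sigma\sin\theta+o(1).
\]
If \eqref{encoder} fails, there is a sequence of examples with $\eta\to0$ along which $\alpha$, $\theta$, and $\sigma$ converge, and the limits satisfy $\sigma=\cos\beta$ with $0\le\beta<\pi/2-\alpha-\theta$. For fixed $\lambda\ge0$, we have
\[
 \rho(X)\le\|EX-\lambda W/\sigma\|_2+\lambda\rho(W)/\sigma.
\]
In the limit,
\[
 \cos\alpha\le\sqrt{1-2\lambda\cos\beta+\lambda^2}+\lambda\sin\theta.
\]
At $\lambda=\cos(\beta+\theta)/\cos\theta$, the right side equals $\sin(\beta+\theta)<\cos\alpha$. This contradiction proves \eqref{encoder}. Substitute it in \eqref{decoder} and use
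\begin{equation}\label{trig}
 \cos\alpha-\sin\theta\sin(\alpha+\theta)=\cos\theta\cos(\alpha+\theta).
\end{equation}
This proves \eqref{sharp}.
\end{proof}

At $N=1$, the theorem shows that improving on PCA by a fixed amount requires width exponential in $1/\eta$, however large $d$ is. There is also a pointwise bound that involves no limit. Applying Theorem~\ref{structure}(a) to the decoder on the ball of radius $e^\eta$ about $h(0)$ gives $L$ and $\cC$, with $\dim L\le r$ and $|\cC|\le N$, such that
\begin{equation}\label{pointwise}
 \|f(x)-x\|\ge\dist(x,L+\cC)-C(\eta+\theta)\qquad\text{whenever }\|x\|\le1.
\end{equation}

We turn to attainment. The \emph{strain} of a vector field $v$ is the least $\mu$ such that
\[
 |\langle v(u)-v(u'),u-u'\rangle|\le\mu\|u-u'\|^2
\]
for all $u,u'$. For smooth $v$, this is equivalent to $|\langle Dv(u)w,w\rangle|\le\mu\|w\|^2$. The flow of such a field exists for all times, and its time-$t$ map lies in $\cG_{\mu|t|}$. The same holds for smooth time-dependent fields with this bound.

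A vector is $s$-sparse if it has at most $s$ nonzero entries. The next construction combines Matou\v skov\'a's spirals \cite{matouskova} with a restricted isometry. We use the fact \cite[Ch.~9]{foucart} that, for $k\le p$ and $r\ge C\eta^{-2}k\log(ep/k)$, some $\Phi\in\R^{r\times p}$ satisfies
\begin{equation}\label{rip}
 \bigl|\|\Phi x\|^2-\|x\|^2\bigr|\le\eta\|x\|^2\qquad\text{for all $k$-sparse }x.
\end{equation}

\begin{lemma}\label{transfer}
Let $\eta$ be sufficiently small, $1\le s\le p$, $b=s\log(ep/s)$, and $n\ge p+r$. Suppose $0\le\varphi\le\pi/2$ and $\varphi+\sqrt\eta\le\eta\log(r/b)$. There are $\Phi\in\R^{r\times p}$ satisfying \eqref{rip} with $k=s$, a number $\eta_1<\eta$, and a smooth diffeomorphism $T\in\cG_{\eta_1}$ of $\R^n$, equal to the identity outside a compact set, such that
\[
 \|T(\Gamma_x(t))-\Gamma_x(t+\varphi)\|\le C\eta,
 \qquad \Gamma_x(t)=(x\cos t,\ \Phi x\sin t,\ 0),
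\]
for all $t\in\R$ and all $s$-sparse $x\in\R^p$ with $\|x\|\le1$.
\end{lemma}
\begin{proof}
Put $\kappa=\lfloor c\eta^2r/b\rfloor$. For small $c$, we may choose $\Phi$ satisfying \eqref{rip} with $k=\min\{3\kappa s,p\}$. Put $\mu=(1+\eta)/\log(\kappa\eta^2)$. Since
\[
 \eta\log(\kappa\eta^2)\ge\varphi+\sqrt\eta-C\eta\log(1/\eta),
\]
we have $0<\mu\le1/2$ and $(1+2\eta)\mu\varphi<\eta$.

Define the real-linear map $J:\R^n\to\mathbb C^p$ by $J(x,y,y')=x+i\Phi^\top y$. Its real adjoint is $J^*z=(\Re z,\Phi\Im z,0)$. For any set $S$ of at most $3\kappa s$ indices, \eqref{rip} gives
\begin{equation}\label{frame}
 \sum_{j\in S}|(Ju)_j|^2\le(1+\eta)\|u\|^2.
\end{equation}
Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,(\kappa s)^{-1/2}]$, equals one on $[\eta s^{-1/2},\infty)$, and satisfies $|a\chi'(a)|\le2\mu$. Set
\[
 z=Ju,\quad \nu=\sqrt{1+\|u\|^2},\quad a_j=|z_j|/\nu,\qquad
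 v(u)=J^*\bigl(i\chi(a_j)z_j\bigr)_{j=1}^p.
\]
The field $v$ is smooth. By \eqref{frame}, the set $S(u)=\{j:a_j>(\kappa s)^{-1/2}\}$ has no subset of size $2\kappa s$. In particular, $\|v(u)\|\le2\|u\|$.

For $w\in\R^n$, put $w'=w-\langle u,w\rangle u/\nu^2$ and $\omega=Jw'$. Then $\|w'\|\le\|w\|$. Multiplication by $i$ is skew, so only the derivative of $\chi(a_j)$ contributes to the strain:
\[
 \langle Dv(u)w,w\rangle
 =\sum_{j\in S(u)}a_j\chi'(a_j)\,|z_j|^2\,\Re\frac{\omega_j}{z_j}\,\Im\frac{\omega_j}{z_j}.
\]
Its modulus is at most $\mu\sum_{j\in S(u)}|\omega_j|^2\le(1+\eta)\mu\|w\|^2$.

Now let $u=\Gamma_x(t)=J^*(e^{it}x)$, so that $\nu\le2$. Let $S$ be the union of $S(u)$ and the support of $x$. By \eqref{rip}, the restriction of $z-e^{it}x$ to $S$ has norm at most $\eta$. The map $\zeta\mapsto\chi(|\zeta|/\nu)\zeta$ is $2$-Lipschitz, fixes zero, and moves no point by more than $2\eta/\sqrt s$. Hence $(\chi(a_j)z_j)_j-e^{it}x$ is supported in $S$ and has norm at most $4\eta$. It follows that
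\[
 \|v(\Gamma_x(t))-\Gamma_x'(t)\|\le C\eta.
\]

Finally, multiply $v$ by $\psi(\|u\|)$, where $0\le\psi\le1$ is smooth, compactly supported, equal to one on $[0,2]$, and satisfies $|a\psi'(a)|\le\eta\mu/2$. The strain is then at most $(1+2\eta)\mu$. Let $T$ be the time-$\varphi$ map. Gronwall's inequality, applied with the strain bound, gives the stated estimate.
\end{proof}

The next lemma merges two maps into one. It adapts the translation of Medina and Lam \cite{medina} and the radial rotations of Damelin and Fefferman \cite{damelin}.

\begin{lemma}\label{tie}
Let $\eta_1<\eta$, and let $\Ge,\Gd\in\cG_{\eta_1}$ be smooth diffeomorphisms that agree with orthogonal maps outside a compact set. For every ball in $\R^d$ and every $K\ge1$, there is a smooth orientation-preserving diffeomorphism $F$ with $F^K\in\cG_\eta$ whose same-map reconstruction agrees with \eqref{model} on that ball.
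\end{lemma}
\begin{proof}
Changing the sign of an observed output of $\Ge$, or of a hidden output of $\Gd$, does not change $f$. We may thus write each orthogonal map as $e^S$ with $S^\top=-S$. Compose on the left with $u\mapsto e^{-\psi(\|u\|)S}u$, where $\psi$ vanishes on a long initial interval and equals one near infinity. The Jacobian of this map is within $\|S\|\sup_a|a\psi'(a)|$ of a rotation, and this quantity can be arbitrarily small. Without changing $f$ on the given ball, we may therefore assume that $\Ge,\Gd\in\cG_\eta$ equal the identity outside a compact subset of an open ball $B_0$. Take $B_0$ large enough to contain $Ex$ and $(0,h(x))$ for all the given inputs.

Choose a hidden vector $z$ for which the balls $B_j=B_0+jz$, $j\in\mathbb Z$, are disjoint. Define
\[
 F(u)=z+\begin{cases}
 \Ge(u),&u\in B_0,\\
 Kz+\Gd(u-Kz),&u\in B_K,\\
 u,&\text{otherwise}.
 \end{cases}
\]
Then $F(B_j)=B_{j+1}$. Among $K$ consecutive points of an orbit, at most one lies in $B_0\cup B_K$. The chain rule gives $F^K\in\cG_\eta$. Moreover, $PF^KEx=(0,h(x))+Kz$, and $F^K$ sends this point to $\Gd(0,h(x))+2Kz$. Its observed part is $f(x)$.
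\end{proof}

With $r=d$ and both maps equal to the coordinate swap, this also gives exact reconstruction of a ball at every depth. The construction in \cite{medina} was restricted to $K=1$.

\begin{theorem}\label{attain}
Let $\alpha_0,\theta_0\ge0$ with $\alpha_0+\theta_0\le\pi/2$, and let $K\ge1$. For each small $\eta$, there are $d>r$, an integer $N$, a centered finitely supported $X$ with $\|X\|_2=1$ and $\|X\|\le2$, and a smooth orientation-preserving diffeomorphism $F$ with $F^K\in\cG_\eta$, such that the same-map model satisfies
\[
 \alpha\to\alpha_0,\qquad\theta\to\theta_0,\qquad
 \|f(X)-X\|_2\to\cos\theta_0\cos(\alpha_0+\theta_0)
\]
as $\eta\to0$.
\end{theorem}
\begin{proof}
Put
\[
 p=\lceil e^{2/\eta}\rceil,\qquad
 r=\bigl\lceil e^{(\theta_0+\sqrt\eta)/\eta}\log(ep)\bigr\rceil,\qquad
 N=\lfloor\sqrt p\rfloor,\qquad d=p+r.
\]
Then $\theta\to\theta_0$ and $(r+N)/p\to0$. Apply Lemma~\ref{transfer} on $\R^p\times\R^r\times\R^r$ with $s=1$ and $\varphi=\theta_0$. The last factor is the hidden space. Let $\xi$ be uniform on the $2p$ signed coordinate vectors, and take
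\[
 X=(\xi\cos\alpha_0,\ \Phi\xi\sin\alpha_0)\in\R^d.
\]
Since $\|X\|=1+O(\eta)$, normalization changes the estimates below by $O(\eta)$.

Every set $L+\cC$ lies in a subspace of dimension at most $r+N$, so $\rho_{r,N}(\xi)^2\ge1-(r+N)/p$. Projection to $\R^p$ gives $\rho_{r,N}(X)\ge\cos\alpha_0-o(1)$. The choice $L=\{0\}\times\R^r$ gives $\rho_{r,N}(X)\le\cos\alpha_0$. Thus $\alpha\to\alpha_0$.

Let $\Ge$ be $T$ followed by the swap of the last two factors. With $\sigma=\sin(\alpha_0+\theta_0)$, we have
\[
 h(X)=\sigma\Phi\xi+O(\eta),\qquad
 \Ge^{-1}(0,h(X))=(\sigma\xi\sin\theta_0,\ \sigma\Phi\xi\cos\theta_0,\ 0)+O(\eta).
\]
Since $\sigma\cos\theta_0-\sin\alpha_0=\sin\theta_0\cos(\alpha_0+\theta_0)\ge0$, a rotation between the last two factors reduces the middle entry to $\Phi\xi\sin\alpha_0$. Let $\Gd$ be $\Ge^{-1}$ followed by that rotation. Then
\[
 X-f(X)=\bigl((\cos\alpha_0-\sigma\sin\theta_0)\xi,\ 0\bigr)+O(\eta).
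\]
Now use \eqref{trig} and Lemma~\ref{tie}.
\end{proof}

In this example, $T^{-1}$ sends $(0,\Phi\xi,0)$ to a point with first entry $\xi\sin\theta_0+O(\eta)$. Since $\rho_{r,N}(\xi)\to1$, the factor $\sin\theta$ in Theorem~\ref{structure}(b) is also optimal, whatever linear map is subtracted.

\section{A converse for arbitrary data}

To realize an arbitrary codebook, we extend a motion of finitely many points to a flow with small strain. The proof passes to the dual problem, a network with weights of both signs, and continues analytically to a network with positive weights. Analytic dependence on the conductances is borrowed from the theory of composites \cite{milton}. For a pair of points, $\Delta$ denotes the difference of the corresponding values, and $u$ denotes the identity map.

\begin{lemma}\label{extend}
Let $A\subset\R^n$ be finite and $0<\varepsilon\le e^{-12}$. Suppose $v:A\to\R^n$ satisfies
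\[
 |\langle\Delta v,\Delta u\rangle|\le\varepsilon\|\Delta u\|^2,\qquad
 \bigl|\|\Delta v\|^2-\|\Delta u\|^2\bigr|\le\varepsilon\|\Delta u\|^2
\]
on every pair. Then $v$ extends to a smooth field on $\R^n$ with strain at most $60/\log(1/\varepsilon)$.
\end{lemma}
\begin{proof}
Put $\delta=12/\log(1/\varepsilon)\le1$. We first extend $v$ to a finite set $A'\supset A$ with strain at most $4\delta$. Start with any extension. By linear programming duality, it suffices to prove
\[
 \beta:=\sum\omega\langle\Delta u,\Delta v\rangle\le4\delta
\]
for all real weights $\omega$ on the pairs of $A'$ such that
\begin{equation}\label{balance}
 \sum|\omega|\|\Delta u\|^2\le1,\qquad
 \sum\omega\langle\Delta u,\Delta\phi\rangle=0\quad\text{whenever }\phi|_A=0.
\end{equation}
We may assume $\beta>\sqrt\varepsilon$. Components of the graph $\{\omega\ne0\}$ that miss $A$ contribute nothing to $\beta$, so we delete them. Put $a=\sum\omega\|\Delta u\|^2\in[-1,1]$.

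For $\zeta\in\mathbb C\setminus[-1,1]$, consider the complex bilinear form
\[
 \mathcal B_\zeta(\phi,\psi)=\sum(\omega+\zeta|\omega|)\,\Delta\phi^\top\Delta\psi.
\]
It is nondegenerate on functions vanishing on $A$. Indeed, $\mathcal B_\zeta(\bar\phi,\phi)$ is definite there for real $\zeta$ and has definite imaginary part otherwise. For $\xi\in\mathbb C^2$, the function $(\xi_1u+\xi_2v)|_A$ therefore has a unique extension $p_\xi$ that is $\mathcal B_\zeta$-orthogonal to all such functions. Define a symmetric $2\times2$ matrix $M$, analytic in $\zeta$, by
\[
 \xi'^\top(M+aI)\xi=\mathcal B_\zeta(p_{\xi'},p_\xi).
\]
Here $p_{\xi'}$ may be replaced by any function with the same values on $A$. Using $\overline{p_\xi}$, and then $u$ with \eqref{balance}, gives
\[
 \Im(\bar\xi^\top M\xi)=\Im\zeta\sum|\omega|\|\Delta p_\xi\|^2,\qquad
 (M\xi)_1=\beta\xi_2+\zeta\sum|\omega|\,\Delta u^\top\Delta p_\xi.
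\]
The first identity shows that $S=i\beta(M+i\beta I)^{-1}$ exists and has norm at most one when $\Im\zeta\ge0$. At $\zeta=i\delta$, Cauchy--Schwarz gives
\[
 |(M\xi)_1-\beta\xi_2|^2\le\delta\Im(\bar\xi^\top M\xi).
\]
Take $\xi=Se_j$ for $j=1,2$. Then $M\xi=i\beta(e_j-\xi)$ and $\Im(\bar\xi^\top M\xi)\le\beta/4$. Thus both $|1-S_{11}|$ and $|S_{22}|$ are at most $\frac12\sqrt{\delta/\beta}+|S_{12}|$. Consequently,
\begin{equation}\label{resolvent}
 1\le\sqrt{\delta/\beta}+2|S_{12}|+|S_{11}-S_{22}|\qquad\text{at }\zeta=i\delta.
\end{equation}

For real $|\zeta|>1$, all weights of $\mathcal B_\zeta$ have one sign. Eliminating a vertex with incident weights $w_j$ adds the weight $w_jw_k/\sum_lw_l$ between its neighbors $j$ and $k$. Hence $\mathcal B_\zeta(p_{\xi'},p_\xi)$ is a sum over pairs in $A$ with weights of that same sign. The hypothesis now gives
\[
 |M_{12}|,\ |M_{11}-M_{22}|\le\varepsilon|M_{11}+a|.
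\]
By the resolvent identity,
\[
 \Bigl\|S-\frac{i\beta}{M_{11}+i\beta}I\Bigr\|
 \le\frac{2\varepsilon(1+|M_{11}|)}{|M_{11}+i\beta|}\le4\sqrt\varepsilon.
\]
The analytic functions $S_{12}$ and $(S_{11}-S_{22})/2$ are thus bounded by one in the upper half-plane and by $4\sqrt\varepsilon$ on $\R\setminus[-1,1]$. That set has harmonic measure $(2/\pi)\arctan\delta\ge\delta/2$ from $i\delta$. The two-constants theorem bounds both functions at $i\delta$ by
\[
 (4\sqrt\varepsilon)^{\delta/2}\le2e^{-3}<1/8.
\]
Now \eqref{resolvent} gives $\beta\le4\delta$.

By compactness of a product of intervals, we can assign a number $\lambda\in[-4\delta,4\delta]$ to each pair in $\R^n$ so that every finite subsystem of the equations
$\langle\Delta v,\Delta u\rangle=\lambda\|\Delta u\|^2$,
with $v|_A$ prescribed, is solvable. These equations are linear and each has finitely many unknowns, so the whole system is solvable. Pairing points near $u_0$ with the points $u_0+e_j$ shows that the solution is locally bounded. Any limit $w$ of its values at points tending to $u_0$ satisfies $|\langle w-v(u_0),z\rangle|\le8\delta\|z\|^2$ for all $z$. Hence $w=v(u_0)$, and $v$ is continuous.

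Mollification preserves the strain bound and changes the values on $A$ arbitrarily little. Restoring those values with fixed disjoint bump functions gives a smooth extension with strain at most $5\delta$.
\end{proof}

\begin{theorem}\label{converse}
There is an absolute constant $C_0$ with the following property. Let $L\subset\R^d$ be a subspace, let $\cC\subset\R^d$ have $N$ points, and suppose
\[
 r\ge\dim L+e^{C_0/\eta}\log(eN).
\]
For every $K\ge1$, there is a smooth orientation-preserving diffeomorphism $F$ with $F(0)=0$ and $F^K\in\cG_\eta$ whose same-map reconstruction satisfies
\begin{equation}\label{match}
 \|f(x)-x\|\le e^{2\eta}\dist(x,L+\cC)\qquad\text{for every }x\in\R^d.
\end{equation}
\end{theorem}
\begin{proof}
Project $\cC$ to $L^\perp$ and adjoin zero. Put $\varepsilon=e^{-100/\eta}$. Apply the Johnson--Lindenstrauss lemma \cite{johnson} to fine nets in the unit spheres of the spans of all pairs of codewords. This gives a linear map $\Phi:L^\perp\to\R^m$, with $m\le C\varepsilon^{-3}\log(eN)$, such that $|\|\Phi w\|^2-\|w\|^2|\le\varepsilon\|w\|^2/2$ on each of these spans. Choose $C_0$ so that $r\ge\dim L+m+1$.

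Write $\Gamma_x(t)=(x\cos t,\Phi x\sin t)$. Consider the moving points $\Gamma_x(t)$ and $\Gamma_x(t-\pi/2)$ for $x\in\cC$ and $0\le t\le\pi/4$. The difference of two of them has the form $(w_1,\Phi w_2)$ and has velocity $(-w_2,\Phi w_1)$, where $w_1,w_2$ lie in the span of two codewords. The velocities therefore satisfy Lemma~\ref{extend} at each time. Since $\|w_1\|^2+\|w_2\|^2$ is constant, distinct points never collide.

Small bump functions centered at the moving points correct the extension at one time to give the right velocities at nearby times. A partition of unity in $t$ then gives a smooth time-dependent field with these velocities and strain at most $61\eta/100$. Its flow for time $\pi/4$ lies in $\cG_{\eta/2}$.

Extend $\Phi$ to $\R^d$ by mapping $L$ isometrically onto $\dim L$ further hidden coordinates. Take the product of the flow map, the rotation through $\pi/4$ between $L$ and $\Phi L$, and the identity on the unused coordinates. We obtain $T\in\cG_{\eta/2}$ with
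\[
 T(\Gamma_x(0))=\Gamma_x(\pi/4),\qquad
 T(\Gamma_x(-\pi/2))=\Gamma_x(-\pi/4)\qquad(x\in L+\cC).
\]
Let $\Sigma$ reverse the signs of the hidden coordinates in use, and of one more if their number is odd. Then $\Sigma=e^\Omega$ with $\Omega^\top=-\Omega$. Put
\[
 F=T^{-1}e^{\Omega/K}T,\qquad G=F^K=T^{-1}\Sigma T\in\cG_\eta.
\]
For $x\in L+\cC$, we have $GEx=\Gamma_x(-\pi/2)$, so $QGEx=0$. Since $G\circ G$ is the identity, every $x\in\R^d$ satisfies
\[
 \|f(x)-x\|\le\|G(PGEx)-G(GEx)\|\le e^\eta\|QGEx\|\le e^{2\eta}\dist(x,L+\cC).\qedhere
\]
\end{proof}

The bounds \eqref{pointwise} and \eqref{match} compare the two methods on every dataset in the unit ball. Codebooks with $\theta\le c\varepsilon$ do as well as any near-isometric autoencoder of width $r$, up to $\varepsilon+C\eta$. Codebooks with $\theta\ge2C_0$ are matched by a same-map autoencoder of width $\lceil(1+e^{-C_0/\eta})r\rceil$. We have not determined the least possible $C_0$ for general codebooks.

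\section{The sparse case}

For sparse data, the upper and lower bounds agree.

\begin{theorem}\label{sparse}
Let $X$ be uniform on the vectors in $\R^d$ with $s$ entries equal to $\pm s^{-1/2}$ and all others zero. Put $b=s\log(ed/s)$ and suppose $b\le r\le\eta d$. Then
\[
 \inf_{\Ge,\Gd\in\cG_\eta}\|f(X)-X\|_2=\cos^2\vartheta+o(1),
 \qquad \vartheta=\min\Bigl\{\eta\log\frac rb,\ \frac\pi2\Bigr\}.
\]
The formula also holds for smooth orientation-preserving same-map models of any prescribed depth. The upper bound holds simultaneously for all $s$-sparse inputs in the unit ball.
\end{theorem}
\begin{proof}
If $\vartheta<\sqrt\eta$, the identity map gives the upper bound. Otherwise, apply Lemma~\ref{transfer} with $p=d$ and $\varphi=\vartheta-\sqrt\eta$, and take $\Ge=T$ and $\Gd=T^{-1}$. For $s$-sparse $x$ in the unit ball,
\[
 (0,h(x))=\Gamma_{x\sin\varphi}(\pi/2)+O(\eta),\qquad
 f(x)=x\sin^2\varphi+O(\eta).
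\]
Lemma~\ref{tie} gives a same-map model with this reconstruction.

For the lower bound, take $N=\lfloor e^{\eta b}\rfloor$. Then $\eta b\le\log(eN)\le1+\eta b$ and $b\ge\log(ed)\ge\log(e/\eta)$. Thus $\log(eN)/b=o(1)$ and $\theta=\eta\log(r/b)+o(1)$. It remains to show that $\alpha=o(1)$. Theorem~\ref{bound} then gives the result unless $\alpha+\theta>\pi/2$, and in that case $\cos^2\vartheta=o(1)$.

Put $\delta=s/d$. Treating $|a|\le\frac12\log(e/\delta)$ and its complement separately gives
\[
 1+\delta(\cosh a-1)\le\exp\bigl(Ca^2/\log(e/\delta)\bigr).
\]
A set containing each index independently with probability $\delta$ has at least $s$ elements with probability at least $1/2$. Since $\cosh\ge1$, comparison with this random set gives, for $\|w\|\le1$,
\[
 \E e^{t\langle X,w\rangle}
 =\E\prod_{j:X_j\ne0}\cosh\frac{tw_j}{\sqrt s}
 \le2\prod_j\Bigl(1+\delta\Bigl(\cosh\frac{tw_j}{\sqrt s}-1\Bigr)\Bigr)
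 \le2e^{Ct^2/b}.
\]
Fix $L$ and $\cC$, and let $\Pi$ be the orthogonal projection onto $L$. For $z\in\cC$, let $w_z$ be the unit vector along $z-\Pi z$, or zero if $z\in L$. Then
\[
 \dist(X,L+\cC)^2\ge1-\|\Pi X\|^2-\max_{z\in\cC}|\langle X,w_z\rangle|.
\]
Here $\E\|\Pi X\|^2\le r/d\le\eta$. The exponential moment bounds the expected maximum by $C\sqrt{\log(eN)/b}=o(1)$. Hence $\rho_{r,N}(X)=1-o(1)$.
\end{proof}

In the range $r\le\eta d$, vanishing error therefore requires, and is achieved at, width
\[
 r=e^{(\pi/2+o(1))/\eta}\,s\log(ed/s).
\]
The lower bounds in this paper apply to every architecture whose two stages lie in $\cG_\eta$. The upper bounds use general smooth maps, and we make no claim about network size or about finding these maps by training.

\end{document}
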